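# Worst-case mistake rate in risk-averse scenario predictive control with additive disturbances

Claude

*Autonomous unpublished manuscript*

***Abstract*— A scenario-based predictive controller computes a sequence of inputs but applies only the first one. The standard guarantee exploits this to bound the closed-loop frequency of constraint violations by $\rho/(N+1)$, where $N$ is the number of scenarios and the support rank $\rho$ is at most the number of inputs. We show that this guarantee can fail when the same scenarios also enter the cost or the later constraints, as they do in the standard formulation, and we determine what replaces it. Consider linear plants with additive i.i.d. disturbances, $m\ge2$ inputs and $q\ge m$ linear state constraints. The controller solves feasible, non-degenerate min–max programs with horizon $H\ge2$, and rejects plans whose complexity exceeds a threshold $\bar k\in\{1,\dots,N\}$. Up to absolute constants, the worst-case mistake rate is $\min\{\bar k,\,mH,\,m\ln(eq/m)\}/N$. For fixed $m$ and large $\bar k$, $q$ and $H/\ln q$, it is asymptotic to $(\bar k/N)(1-q^{-\lfloor m/2\rfloor/\bar k})$, uniformly in $N$.**

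## I. Introduction and problem statement

The scenario approach replaces an uncertain constraint with finitely many sampled instances, and certifies the resulting decision without knowledge of the sampling distribution, [1]–[3]. One of its main sequential uses is model predictive control (MPC), where a scenario program is solved at every time step, [4]. We study this use for the plant

$$x_{t+1}=Ax_t+Bu_t+w_t. \tag{1}$$

The disturbances $w_t$ are i.i.d., and the input lies in a compact convex set $\mathbb U\subset\mathbb R^m$. The state, whose dimension is unrestricted, should remain in a polyhedron $\mathbb X=\{x:Gx\le h\}$ defined by at most $q$ inequalities.

A *scenario* $\delta$ is a sequence of $H$ independent disturbances, and its law is denoted by $\mathbb P$. Starting from the current state, a *plan* $z=(u_0,\dots,u_{H-1})$ and a scenario generate predicted states $x_i(z,\delta)$ and a cost $c(z,\delta)=\sum_{i<H}c_s(x_i,u_i)+c_f(x_H)$, where $c_s$ and $c_f$ are convex and nonnegative. At each time step the controller draws $N$ new independent scenarios and solves

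$$\begin{aligned}\min_{z\in\mathbb U^H,\ \gamma\ge0}\quad&\gamma\\ \text{subject to:}\quad&c(z,\delta_\nu)\le\gamma,\quad x_i(z,\delta_\nu)\in\mathbb X,\\ &i=1,\dots,H,\quad\nu=1,\dots,N.\end{aligned}\tag{2}$$

The *average-cost variant* minimizes $\frac1N\sum_\nu c(z,\delta_\nu)$ under the same input and state constraints. In both cases only the first input of the optimal plan, written $u_N^*$, reaches the plant. Two risks must therefore be distinguished.

*Definition 1 (plan risk and step risk):* Let $\mathcal V_N$ be the set of scenarios whose constraints in (2) are violated by the solution. The *plan risk* is $V_N=\mathbb P(\mathcal V_N)$. The *step risk* of an input $u$ at the current state $x$ is $W(u)=\mathbb P\{Ax+Bu+w_0\notin\mathbb X\}$. $\star$

Clearly $W(u_N^*)\le V_N$. The general scenario theory describes $V_N$, whereas closed-loop violations are governed by $W(u_N^*)$.

### A. Existing results on the expected risk and their implications

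*1) Bounds through the whole plan:* Program (2) has $mH+1$ variables, so [1] gives $\mathbb E[V_N]\le(mH+1)/(N+1)$. Garatti, Carè and Campi [5] introduced a risk-averse scheme that uses a solution only if its *complexity* $s_N^*$ (Definition 2 below) is at most $\bar k$. They bounded $\mathbb E[V_N\mathbb 1(s_N^*\le\bar k)]$ by a quantity slightly above $\bar k/(N+1)$, and named receding horizon control as an application. Calafiore [6] has since found the sharp tail bound for $V_N$ on the event $s_N^*\le\bar k$.

*2) Bounds through the first input:* The *support rank* $\rho\le m$ is the number of independent linear functions of the plan that enter the first-step constraints. Schildbach, Fagiano, Frei and Morari state that

$$\mathbb E[W(u_N^*)]\le\frac{\rho}{N+1}\tag{3}$$

for every horizon, and deduce the same bound for the closed-loop violation frequency. See [4, Lemma 12, eq. (12) and Theorem 15]; we refer to the arXiv versions of [4] and [7] throughout. The argument invokes [7], where each constraint is sampled separately. In (2), however, the first disturbance of a scenario also drives the later states and the cost.

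*3) Bounds for all feasible inputs:* A new scenario tightens a given row of the first-step constraints with probability at most $1/(N+1)$. Hence $\mathbb E[W(u_N^*)]\le q/(N+1)$. Certificates based on such counts of rows or facets appear in [8]–[10]. VC theory gives a logarithmic dependence on $q$ at the price of a further logarithmic factor, [11], [12].

### B. The contribution of this paper

We adopt the scheme of [5]. The input $u_N^*$ is applied if $s_N^*\le\bar k$, and a backup input is applied otherwise. A *mistake* occurs when the plan is accepted and the next state falls outside $\mathbb X$. Choosing $\bar k=N$ recovers ordinary scenario MPC. How frequent can mistakes be, given that only the first input is applied?

We first show that (3) is false. We then prove, under the feasibility and non-degeneracy assumptions of [5], that the worst-case frequency is asymptotic to

$$\frac{\bar k}{N}\Big(1-q^{-\lfloor m/2\rfloor/\bar k}\Big)\tag{4}$$

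when $m\ge2$ is fixed and $\bar k$, $q$ and $H/\ln q$ are large. The first factor is, to leading order, the bound of [5]. The second factor is the entire worst-case benefit of applying only the first input. We also give finite bounds that match up to absolute constants.

Section II contains the definitions and assumptions, and Section III states the results. Section IV gives numerical values and Section V concludes. The longer proofs are in the Appendix.

## II. Mathematical preliminaries

We write $[N]=\{1,\dots,N\}$ and $r=\lfloor m/2\rfloor$. The two assumptions below adapt those of [2], [5]. They are imposed at every state that the closed loop can reach and for every number of scenarios, zero included.

*Assumption 1 (existence and uniqueness):* Program (2) is feasible with probability 1. Among its optimal plans, the one that minimizes a fixed strictly convex function $\tau(z)$ is selected. $\star$

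*Definition 2 (support scenario and complexity):* A scenario is *of support* if deleting it from (2) changes the solution. The *complexity* $s_N^*$ is the number of support scenarios. $\star$

*Assumption 2 (non-degeneracy):* With probability 1, the support scenarios alone give the same solution as the whole sample. $\star$

At a state $x$, define

$$P_{\bar k}(x)=\mathbb E\big[W(u_N^*)\,\mathbb 1(s_N^*\le\bar k)\big].$$

Given the past, a mistake occurs at time $t$ with probability $P_{\bar k}(x_t)$. By the strong law for bounded martingale differences, the frequency of mistakes and the time average of $P_{\bar k}(x_t)$ differ by a term that vanishes with probability 1.

*Definition 3 (worst-case mistake rate):* The *mistake rate* of a control problem is the limit superior of its expected frequency of mistakes. Its supremum over all problems (1)–(2) with parameters $N,\bar k,m,q,H$ that satisfy Assumptions 1 and 2 is denoted by $R$. $\star$

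*Remark 1:* Our upper bounds hold for $P_{\bar k}(x)$ at each reachable state, and in our examples the mistake probability does not depend on the state. The results therefore also describe almost sure long-run frequencies, whatever the backup input. $\star$

## III. Main results

### A. An impossibility result

*Proposition 1:* Bound (3) is false, even for programs that are always feasible.

(a) There is a scalar plant with average quadratic cost and $N=3$ whose violation frequency is $5/16$, whereas (3) gives $1/4$.

(b) For every $N$, there are problems with $H=2$, $\rho\le3$ and a cost that does not depend on the scenarios whose violation frequency is arbitrarily close to 1. $\star$

*Proof:* (a) Take $x_{t+1}=u_t+w_t$, $\mathbb X=\mathbb U=[-1,1]$, $H=1$, $c_s=0$ and $c_f(x)=x^2$. Let $w$ be uniform on $[-1,-0.9]\cup[0.9,1]$. The optimal input is the feasible point closest to $-\bar w$, where $\bar w$ is the sample mean.

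With probability $1/4$ the three samples have the same sign. Then $u_N^*=-\bar w$, and the step risk is $1/2$. Otherwise, by symmetry, suppose that exactly one sample $w^-$ is negative. Then $\bar w>0.1$, so $u_N^*$ is the left endpoint $-1-w^-$ of the feasible interval. A violation occurs when $w<w^-$, which has probability $1/4$ on average. The frequency is $\frac14\cdot\frac12+\frac34\cdot\frac14=\frac5{16}$.

(b) Let $u=(\lambda,\sigma)$, with $\lambda$ in the unit simplex of $\mathbb R^{J+1}$ and $\sigma\in[0,1]$. The disturbance $\omega\in\{0,1\}^J$ has independent entries of mean $f$. The state is $x_{t+1}=(u_t,\omega_t,u_{t-1},\omega_{t-1})$, with $x_0=0$. For $j\in[J]$, the constraints are

$$\sum_i(i^2-2ij)\lambda_{t,i}+j^2\ge\omega_{t,j},\qquad\lambda_{t-1,j}+\omega_{t-1,j}\le1+\sigma_t.$$

They involve $u_t$ only through $\sum_i i\lambda_{t,i}$, $\sum_i i^2\lambda_{t,i}$ and $\sigma_t$, so $\rho\le3$. Putting all the weight of $\lambda$ on $J+1$ and taking $\sigma=1$ is always feasible. Let $c_s=\sum_i i|\lambda_i|+(J^2+1)|\sigma|$ and $c_f=0$.

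In the scenario program, the pair $(\lambda_0,\sigma_1)$ decouples from the other variables. Let $j^*$ be the first $j$ for which $\omega_{0,j}=0$ in all scenarios, with $j^*=J+1$ if there is none. Feasibility requires $\lambda_{0,j}\le\sigma_1$ for $j<j^*$, so the pair costs at least $j^*-J^2\sigma_1+(J^2+1)\sigma_1$. Its unique optimum therefore has $\sigma_1=0$ and $\lambda_{0,j^*}=1$. The next state violates the constraints exactly when $j^*\le J$ and the actual disturbance has $\omega_{j^*}=1$. The frequency is

$$f\Big[1-\big(1-(1-f)^N\big)^J\Big],\tag{5}$$

which approaches 1 if we choose $f$ close to 1 and then $J$ large. ■

### B. The worst-case mistake rate

*Theorem 1:* Fix $m\ge2$ and $\alpha>0$. There is a constant $C=C(m,\alpha)$ such that, for all $N\ge\bar k\ge C$, $q\ge C$ and $H\ge C\ln q$,

$$1-\alpha\ \le\ \frac{R}{\frac{\bar k}{N}\big(1-q^{-r/\bar k}\big)}\ \le\ 1+\alpha.$$

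The upper bound holds for every $H$. $\star$

*Proof:* See Appendices A and C. ■

Formula (4) has an informal reading. The set $\mathcal V_N$ has probability about $s_N^*/N$, and the support scenarios behave like $s_N^*$ points scattered in it. The first input can take about $q^r$ essentially different values, this being the order of the largest number of vertices of its feasible set. A set chosen among $q^r$ candidates so as to miss $s_N^*$ random points can cover a fraction $1-q^{-r/s_N^*}$ of $\mathcal V_N$.

If $\bar k\ll\ln q$, then (4) is close to $\bar k/N$. In this regime the bound of [5] cannot be improved to leading order, even with two inputs. If $\bar k\gg\ln q$, then (4) is close to $r\ln q/N$, and rejection no longer improves the worst case.

The next theorem needs no asymptotics.

*Theorem 2:* Let $2\le m\le q$, $H\ge2$, $N\ge2$ and $1\le\bar k\le N$. Then

$$R\ge\frac{\min\{\bar k,\ r(H-1),\ r\lfloor\log_2(1+q/r)\rfloor\}}{e(N+1)},$$

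$$R\le\min\left\{\frac{\bar k+1}{N+1},\ \frac{mH+1}{N+1},\ \frac{m\log_2(3eq/m)}{\lfloor N/2\rfloor}\right\}.$$

In particular, $R$ is within absolute constant factors of $\min\{\bar k,\,mH,\,m\ln(eq/m)\}/N$. $\star$

*Proof:* The lower bound is proved in Appendix A. In the upper bound, the second term is from [1] and the third is (6) below. The first follows by integrating the tail bound of [6, Theorem 1], and we include a direct argument.

Draw $N+1$ scenarios. Call $\nu$ *bad* if the program without $\delta_\nu$ has complexity at most $\bar k$ and its solution violates the constraints of $\delta_\nu$. If bad indices exist, choose one, $\nu$, whose solution has the lexicographically largest value of $(\gamma,\tau(z))$, and let $I$ be the support set of that solution. Suppose that another bad index $\nu'$ lies outside $I$. The program without $\delta_{\nu'}$ contains $I\cup\{\nu\}$, so its value is strictly larger, a contradiction. Thus at most $\bar k+1$ indices are bad, and exchangeability gives the bound. ■

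### C. Controllers that never reject

The following bounds use only feasibility of the applied input. They require neither optimality nor Assumption 2.

*Theorem 3:* Let $2\le m\le q$ and $N\ge2$, and fix a state. Let $\hat u\in\mathbb U$ be any measurable function of the scenarios that satisfies the $N$ sampled first-step constraints with probability 1. Then

$$\mathbb E[W(\hat u)]\le\frac{m\log_2(3eq/m)}{\lfloor N/2\rfloor}.\tag{6}$$

Moreover, put $b=m(m+1)$ and $F=2\,m!\,(q+2m)^r$. For every integer $\ell$ with $b\le\ell<N$,

$$\mathbb E[W(\hat u)]\le1-\Gamma_\ell^{-1/(N-\ell)},\qquad\Gamma_\ell=F\binom Nb\Big/\binom\ell b.\tag{7}$$

$\star$

*Proof:* See Appendix B. ■

*Corollary 1:* Fix $m\ge2$ and $\varepsilon\in(0,1)$, and consider scenario MPC without rejection, with either the min–max or the average cost. Let $N^*$ be the smallest $N$ that guarantees a mistake rate of at most $\varepsilon$ for all horizons and all almost surely feasible problems with $m$ inputs and $q$ constraints. As $q\to\infty$,

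$$N^*=(1+o(1))\,\frac{\lfloor m/2\rfloor\ln q}{\ln\big(1/(1-\varepsilon)\big)}.$$

$\star$

*Proof:* For both costs, Appendix A gives problems with rate at least $(1-o(1))(1-q^{-r/N})$, uniformly in $N\ge1$. Conversely, fix a small $\alpha>0$ and take $\ell=\lceil\alpha N\rceil$ in (7). As $N,q\to\infty$, the bound becomes $1-q^{-(1+o(1))r/((1-\alpha)N)}$. Compare both expressions with $\varepsilon$ and let $\alpha\downarrow0$. ■

*Remark 2 (restoring (3)):* The dependence on $q$ is caused by sharing scenarios. Suppose that first-step constraints for $N$ further, independent disturbances are added to the program, and that it remains feasible. Conditionally on the original scenarios, this is the setting of [7], whose Proposition 3.4 and Lemma 3.8 give (3). $\star$

## IV. Numerical example

Take $m=2$, no rejection, and a target violation frequency of $5\%$. Bound (3) prescribes $N=39$ for every plant and horizon.

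Consider the plant of Lemma 1 (Appendix A) with $n=1$, $J=q$, $H=q+1$ and independent entries of $\omega$ with mean $f$. Its violation frequency is exactly (5). The table evaluates this expression and the asymptotic formula (4) at $N=39$. The last two columns give sample sizes that do guarantee $5\%$ for every horizon.

| $q$ | $f$ | Actual frequency | Formula (4), $\bar k=N$ | $N$ from (6) | $N$ from $q/(N+1)$ |
|---|---|---|---|---|---|
| 100 | 0.10 | 8.1% | 11.1% | 694 | 1,999 |
| 1,000 | 0.14 | 13.1% | 16.2% | 960 | 19,999 |
| 10,000 | 0.19 | 17.7% | 21.0% | 1,226 | 199,999 |

A long horizon is not needed to exceed the target. With $q=255$ and $H=9$, the plant used for Theorem 2 has frequency $\frac8{40}(\frac{39}{40})^{39}\approx7.45\%$.

## V. Conclusions and final remarks

When scenarios are shared along the horizon, the support rank does not bound the closed-loop violation frequency. For additive disturbances and feasible, non-degenerate min–max programs, Theorem 2 gives the order of the worst-case mistake rate, and Theorem 1 gives its asymptotic value. The complexity threshold of [5] remains a valid safeguard, and it is asymptotically sharp when the state constraints are numerous.

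The extremal plants are artificial and have a large state dimension. They limit what a general guarantee can promise, but say little about typical performance. Our upper bounds do not cover multiplicative uncertainty or scenario removal. We also do not know whether Theorem 1 holds without non-degeneracy when $\bar k$ and $\ln q$ are comparable, with complexity defined as the size of a smallest subsample that reproduces the solution.

## Appendix

### A. Lower bounds

We embed in a time-invariant MPC problem a search for options that no scenario has ruled out. Searches of this kind appear as catalogue programs in [6]. The task here is to pass their risk to the first input using few inputs and constraints.

Let $J,n\ge1$, and call each pair $g=(a,i)\in[r]\times[n]$ a *group*. Let $\omega=(\omega_{g,j})_{j\in[J]}$ be any random binary array, and put $\omega_{g,0}=0$. Given $N$ independent copies of $\omega$, let $j_g$ be the smallest $j\ge1$ for which $\omega_{g,j}=0$ in all copies. Set $j_g=0$ if there is no such $j$.

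*Lemma 1:* Suppose that $r((J+1)^n-1)\le q$ and $nJ+1\le H$. There is a problem satisfying Assumptions 1 and 2 in which the first disturbance of each scenario carries a copy of $\omega$ and, at every state:

(i) for both costs, $W(u_N^*)$ is the probability that a new copy has $\omega_{g,j_g}=1$ for some $g$;

(ii) for (2), $s_N^*$ is at most the number of nonzero copies, and at most the number of entries $(g,j)$ that are nonzero in some copy. $\star$

*Proof:* *The plant.* Let $Q=(J+1)^n-1$. For $v\in[Q]$, with digits $v_1,\dots,v_n$ in base $J+1$ (least significant first), put $\chi_{a,v}=\max_i\omega_{(a,i),v_i}$. The noise is $\zeta=(\omega,\xi\omega,\chi)$, where $\xi$ is an independent uniform variable on $(0,1)$. The state stores the last $H$ inputs and the last $H$ values of $\zeta$, which gives a system of the form (1).

Take $\mathbb U=[-1,Q^2]^m$, and write $[u]_j$ for the $j$th entry of $u$. The set $\mathbb X$ imposes $rQ\le q$ constraints on the most recent input and noise:

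$$[u]_{2a}-2v[u]_{2a-1}+v^2\ge\chi_{a,v},\qquad a\in[r],\ v\in[Q].\tag{8}$$

The terminal predicted state consists of the plan and the scenario. With $c_s=0$, the program is therefore independent of the current state.

*An auxiliary linear program.* For $g=(a,i)$ and $j\in[J]$, write entries $2a-1$ and $2a$ of $u_{(i-1)J+j}$ as $-\lambda_{g,j}$ and $y_{g,j}$. Given the first noise $\zeta$ of a scenario, consider the conditions

$$0\le\lambda_{g,j}\le1-\omega_{g,j},\qquad\sum_j\lambda_{g,j}\le1,\qquad\xi\omega_{g,j}\le y_{g,j}\le1,$$

$$[u_0]_{2a-1}=\sum_{i,j}(J+1)^{i-1}j\,\lambda_{(a,i),j},$$

$$([u_0]_{2a-1},[u_0]_{2a})\in\operatorname{conv}\{(v,v^2):v=0,\dots,Q\},$$

with all other entries of the plan equal to zero. Together they read $Mz\le d(\zeta)$, for a fixed matrix $M$ and an affine map $d$. Impose them for every scenario and minimize

$$\varphi(z)=\sum_{g,j}\big(y_{g,j}-(J+1-j)\lambda_{g,j}\big)+\epsilon\sum_a[u_0]_{2a}.$$

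The optimal $y_{g,j}$ is the largest sampled value of $\xi\omega_{g,j}$. When $\epsilon=0$, the unique optimal $\lambda$ is $\lambda_{g,j}=\mathbb 1(j=j_g)$. Only finitely many polytopes can occur in the variables $(\lambda,u_0)$, so this remains true for some fixed $\epsilon>0$. The solution $z^*$ is then unique, and the $a$th pair of entries of its first input is $(v,v^2)$, where $v$ has digits $j_{(a,1)},\dots,j_{(a,n)}$.

At this input, (8) fails exactly when $\omega_{g,j_g}=1$ for some $g$, which happens for no sampled scenario. At the later inputs, the left-hand side of (8) is at least 1. Thus $z^*$ satisfies all the input and state constraints of (2).

*The cost.* Let $z^\circ$ be the solution for $\omega=0$. Take $\tau(z)=\|z-z^\circ\|^2$ and

$$c_f=\Big[\varphi(z)-\varphi(z^\circ)+\Lambda\big\|(Mz-d(\zeta))_+\big\|_\infty\Big]_+,$$

which is a convex function of the terminal state. Hoffman's theorem [17] gives a constant $C_M$ such that the distance from any $z$ to any nonempty set $\{z':Mz'\le d\}$ is at most $C_M\|(Mz-d)_+\|_\infty$. Choose $\Lambda>NC_M\|\nabla\varphi\|$. Outside the feasible set of the linear program, the penalty then exceeds any gain in $\varphi$. This holds for the maximum over any nonempty sample and for the average over $N$ scenarios. Applied to one scenario, it shows that the bracket in $c_f$ is nonnegative. Hence $z^*$ is the unique optimal plan for both costs, which proves (i).

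*The complexity.* The solution determines the array $y$ and is determined by it. This includes the empty sample, for which the tie-break selects $z^\circ$. With probability 1, each positive entry of $y$ is attained by exactly one scenario. These scenarios are precisely the support scenarios, and they reproduce $y$. This proves Assumption 2 and (ii). ■

*Lower bound in Theorem 2:* Take $J=1$, $n=\min\{H-1,\lfloor\log_2(1+q/r)\rfloor\}$ and $K=\min\{\bar k,rn\}$. Select $K$ groups. Let $\omega$ be the indicator of each of them with probability $1/(N+1)$, and zero otherwise. By (ii), no plan is rejected. By (i), the step risk is $1/(N+1)$ times the number of selected groups not seen in the sample. The rate is therefore

$$\frac K{N+1}\Big(1-\frac1{N+1}\Big)^N\ge\frac K{e(N+1)}.\qquad\blacksquare$$

*Lower bound in Theorem 1:* Let $\alpha\in(0,1)$. Fix $J$ so large that $e^{-J^\alpha}\le\alpha$ and $\ln J>(1-\alpha)\ln(J+1)$, and put $n=\lfloor\ln(q/r)/\ln(J+1)\rfloor$. For large $q$ we have $n\ln J\ge(1-\alpha)\ln q$. Lemma 1 applies once $H/\ln q$ is large enough.

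Declare a copy *active* with probability $p=(1-\alpha)\bar k/N$. An inactive copy is zero. An active copy has independent entries of mean $f$, where $(1-f)^{\bar k}=J^{\alpha-1}$.

If $\bar k\ge\alpha^{-3}$, Chebyshev's inequality shows that at most $\bar k$ copies are active with probability at least $1-\alpha$. On this event the plan is accepted, and each group has $j_g\ne0$ with conditional probability at least $1-(1-J^{\alpha-1})^J\ge1-\alpha$. If $K'$ groups have $j_g\ne0$, concavity gives

$$W(u_N^*)=p\big(1-(1-f)^{K'}\big)\ge p\,\frac{K'}{rn}\big(1-(1-f)^{rn}\big).$$

Concavity also gives

$$1-(1-f)^{rn}\ge1-q^{-(1-\alpha)^2r/\bar k}\ge(1-\alpha)^2\big(1-q^{-r/\bar k}\big).$$

The rate is thus at least $(1-\alpha)^5$ times (4), and $\alpha$ is arbitrary.

When $\bar k=N$ we may take $p=1$. Chebyshev's inequality is then unnecessary, and the bound holds for all $N\ge1$ and both costs, as needed in Corollary 1. ■

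### B. Proof of Theorem 3

Write the first-step constraints as $GBu\le\beta(\delta)$, where $\beta(\delta)=h-G(Ax+w_0)$.

*Proof of (6):* We spend half of the sample on localizing the problem, as in [12], and symmetrize the other half. Let $N_2=\lfloor N/2\rfloor$. Draw $N-N_2$ initial scenarios and $N_2$ further pairs. A fair coin sends one member of each pair to the sample, and the other member is called a *ghost*. If $Z$ counts the ghosts whose first-step constraints $\hat u$ violates, then $\mathbb E[Z]=N_2\,\mathbb E[W(\hat u)]$.

Call a row of a paired scenario *relevant* if it is strictly tighter than the same row of every initial scenario. The number $X$ of relevant rows satisfies $\mathbb E[X]\le2N_2q/(N-N_2+1)\le2q$.

Each input that is feasible for the initial scenarios violates some set of paired scenarios. Let $\mathcal D$ be the family of these sets. Such an input can violate only relevant rows, and $X$ half-spaces in $\mathbb R^m$ have at most $\sum_{i\le m}\binom Xi$ membership patterns. Hence $|\mathcal D|\le(e(X+m)/m)^m$.

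The family $\mathcal D$ does not depend on the coins, and a set $D\in\mathcal D$ consists only of ghosts with probability at most $2^{-|D|}$. The set violated by $\hat u$ is of this kind, so the mean of $2^Z$ over the coins is at most $|\mathcal D|$. Two applications of Jensen's inequality give

$$\mathbb E[Z]\le\mathbb E\big[\log_2|\mathcal D|\big]\le m\log_2(3eq/m).\qquad\blacksquare$$

For (7) we use the bottom-vertex triangulation and the subsampling argument of Clarkson and Shor, [13], [14]. Append to the first-step constraints the $2m$ inequalities of a box containing $\mathbb U$. Then increase the right-hand sides by a fixed vector $\eta\in(0,1)^{q+2m}$, and call the resulting polytope $U_\delta$. For $u\in\mathbb U$, the probability $W_\eta(u)=\mathbb P\{u\notin U_\delta\}$ tends to $W(u)$ as $\eta\to0$. By bounded convergence, it suffices to obtain bounds for $W_\eta$ that do not depend on $\eta$.

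For nonempty $T\subseteq[N]$, put $\Pi_T=\bigcap_{\nu\in T}U_{\delta_\nu}$. Only the smallest right-hand side in each row matters, so $\Pi_T$ is defined by $q+2m$ inequalities. It contains $\hat u$ in its interior. Linearly dependent rows can be tight at a common point only if their right-hand sides satisfy a nontrivial linear equation. By Fubini's theorem, for almost every $\eta$, all the $\Pi_T$ are therefore simple with probability 1, with exactly $m$ tight rows at each vertex. Fix such an $\eta$.

*Lemma 2:* Let $N\ge b$. There are families $\mathcal S_T$ of at most $F$ convex sets, with $\mathcal S_T$ depending only on the scenarios in $T$, that have the following property with probability 1. For each $u\in\Pi_{[N]}$ there are a set $\sigma$ with $u\in\sigma\subseteq\Pi_{[N]}$ and a set $I_\sigma\subseteq[N]$ of size $b$ such that $\sigma\in\mathcal S_T$ for all $T\supseteq I_\sigma$. $\star$

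*Proof:* Choose a vertex of $\Pi_T$ and an ordering of its $m$ tight rows. For $i=0,\dots,m$, let $p_i$ be the lexicographically smallest point of the face on which the first $i$ of these rows are tight. Let $\mathcal S_T$ consist of all the sets $\operatorname{conv}\{p_0,\dots,p_m\}$ obtained in this way. By the upper bound theorem [15], an $m$-polytope with at most $q+2m$ facets has at most $2(q+2m)^r$ vertices. Thus $|\mathcal S_T|\le F$.

These sets cover the polytope. Indeed, every point lies on a segment joining $p_0$ to a point of some facet, and the argument can be repeated within that facet.

Choose $\sigma\in\mathcal S_{[N]}$ containing $u$. Its points $p_0,\dots,p_m$ are vertices, so at most $b$ rows are tight at one or more of them. For each such row, select a scenario attaining its smallest right-hand side. Add arbitrary indices to obtain a set $I_\sigma$ of size $b$.

If $T\supseteq I_\sigma$, then $\Pi_T$ coincides with $\Pi_{[N]}$ near each $p_i$. The vertex $p_m$ and the same ordering of its rows define faces of $\Pi_T$ on which the $p_i$ are local lexicographic minima. By convexity they are global minima, so $\sigma\in\mathcal S_T$. ■

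For a set $\sigma$, let $D_\sigma=\{\delta:\sigma\not\subseteq U_\delta\}$. Let $E_{T,\sigma}$ be the event that no scenario with index outside $T$ lies in $D_\sigma$. Put $N'=N-\ell$.

*Proof of (7):* For $|T|=\ell$, consider

$$\sum_{\sigma\in\mathcal S_T}\mathbb 1(E_{T,\sigma})\big(1-\mathbb P(D_\sigma)\big)^{-N'},$$

where terms with $\mathbb P(D_\sigma)=1$ vanish with probability 1. Conditioning on the scenarios in $T$ shows that this sum has mean at most $F$.

Apply Lemma 2 to $\hat u$. For every $T\supseteq I_\sigma$, the sum is at least $(1-W_\eta(\hat u))^{-N'}$, and these $T$ form a fraction $\binom\ell b/\binom Nb$ of all sets of size $\ell$. Averaging over $T$ gives $\mathbb E[(1-W_\eta(\hat u))^{-N'}]\le\Gamma_\ell$. Jensen's inequality and $\eta\to0$ yield (7). ■

### C. Upper bound in Theorem 1

The next lemma controls the complexity and the plan risk on the event that a prescribed set contains no scenario. It builds on the decomposition by support sets of [2], [3]. The resulting trade-off has the same form as the rate–distortion function for covering Poisson points, [16].

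*Lemma 3:* Under Assumptions 1 and 2, for every sample size $N\ge1$, measurable set $D$, $\theta>0$ and $\bar k\ge1$,

$$\mathbb E\Big[\mathbb 1\big(s_N^*\le\bar k,\ \delta_1,\dots,\delta_N\notin D\big)\,\theta^{s_N^*}\,e^{NV_N-\theta N\mathbb P(\mathcal V_N\setminus D)}\Big]\le e\sqrt{\bar k}.$$

The same holds if fixed constraints are added to (2) and the assumptions remain valid. $\star$

*Proof:* Call a tuple of scenarios *irreducible* if all its members are of support in the program that they define. With probability 1, a sample has support set $I$ if and only if the tuple indexed by $I$ is irreducible and its solution satisfies all the other scenarios.

To see this, suppose first that $I$ is the support set. It reproduces the solution by Assumption 2, and a member that could be deleted from $I$ without effect could also be deleted from the whole sample. Conversely, a tuple with the stated properties reproduces the solution, so it contains the support set. By Assumption 2 and irreducibility, it contains nothing else.

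Let $\mathcal B_j$ be the set of irreducible $j$-tuples with no member in $D$. For such a tuple, let $\mathcal V$ be the set of scenarios violated by its solution, and put $v=\mathbb P(\mathcal V)$ and $a=\mathbb P(\mathcal V\setminus D)$. The expectation in the lemma is at most

$$\sum_{j\le\min\{\bar k,N\}}\int_{\mathcal B_j}\binom Nj(1-v)^{N-j}e^{Nv}\,\theta^je^{-\theta Na}\,d\mathbb P^j.\tag{9}$$

The function $(1-v)^{N-j}e^{Nv}$ is largest at $v=j/N$. Using $\binom Nj(j/N)^j(1-j/N)^{N-j}\le1$ and $j!\le e\sqrt j\,(j/e)^j$, we obtain, for $1\le j\le\bar k$,

$$\binom Nj(1-v)^{N-j}e^{Nv}\le\Big(\frac{eN}j\Big)^j\le e\sqrt{\bar k}\,\frac{N^j}{j!}.$$

The final bound also holds for $j=0$. Hence (9) is at most $e\sqrt{\bar k}$ times

$$\sum_{j\ge0}\frac{(\theta N)^j}{j!}\int_{\mathcal B_j}e^{-\theta Na}\,d\mathbb P^j.$$

Now draw a Poisson number of scenarios with mean $\theta N$, and discard those in $D$. The characterization of support sets applies to the remaining sample, by absolute continuity. It shows that the $j$th term above is the probability that this sample has complexity $j$. The sum is therefore 1. ■

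Fix a state, and abbreviate $s=s_N^*$, $V=V_N$, $W=W_\eta(u_N^*)$ and $\mathbb 1_{\rm acc}=\mathbb 1(s\le\bar k)$. Put

$$L=r\ln q,\qquad\theta=e^{L/\bar k},\qquad Y=s\ln\theta+NV-\theta N(V-W).$$

Rearranging gives

$$\theta NW=Y+(\theta-1)(NV-s)+s(\theta-1-\ln\theta).$$

Since $\theta-1-\ln\theta\ge0$ and $\bar k\ln\theta=L$, it follows that

$$\theta N\,\mathbb E[\mathbb 1_{\rm acc}W]\le\mathbb E[\mathbb 1_{\rm acc}Y]-L+(\theta-1)\big(\bar k+\mathbb E[\mathbb 1_{\rm acc}(NV-s)]\big).\tag{10}$$

We bound both expectations on the right through the following consequence of Jensen's inequality, valid for every bounded $X$:

$$\mathbb E[\mathbb 1_{\rm acc}X]\le\ln\big(1+\mathbb E[\mathbb 1_{\rm acc}e^X]\big).\tag{11}$$

*Step 1: the plan risk.* Let $\bar k\ge4$ and $\epsilon=\bar k^{-1/2}$. Apply Lemma 3 with $D=\emptyset$ and with $1-\epsilon$ in place of $\theta$. Since $\ln(1-\epsilon)\ge-\epsilon-\epsilon^2$, we get $\mathbb E[\mathbb 1_{\rm acc}e^{\epsilon(NV-s)}]\le e^2\sqrt{\bar k}$. By (11),

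$$\mathbb E[\mathbb 1_{\rm acc}(NV-s)]\le\sqrt{\bar k}\,\ln\big(1+e^2\sqrt{\bar k}\big).\tag{12}$$

*Step 2: the step risk.* Let $b\le\ell<N$, $N'=N-\ell$ and $\kappa=N'/N$. For $|T|=\ell$, let $s_T$ be the number of support scenarios with index outside $T$, and define

$$\Psi_T=\sum_{\sigma\in\mathcal S_T}\mathbb 1(s_T\le\bar k)\,\mathbb 1(E_{T,\sigma})\,\theta^{s_T}e^{N'V-\theta N'\mathbb P(\mathcal V_N\setminus D_\sigma)}.$$

Condition on the scenarios in $T$ and regard their constraints as fixed. The resulting program in the other $N'$ scenarios has complexity $s_T$. For almost every value of the fixed scenarios, it satisfies Assumptions 1 and 2 at every sample size. This is because its support scenarios, together with $T$, contain the support set of the combined sample. The family $\mathcal S_T$ is now fixed, so Lemma 3 gives $\mathbb E[\Psi_T]\le Fe\sqrt{\bar k}$.

Next fix a sample with $s\le\bar k$, and apply Lemma 2 to $u_N^*$. Every $\delta$ with $u_N^*\notin U_\delta$ belongs to both $\mathcal V_N$ and $D_\sigma$. Hence $\mathbb P(\mathcal V_N\setminus D_\sigma)\le V-W$, and for every $T\supseteq I_\sigma$,

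$$\Psi_T\ge\theta^{s_T}e^{N'V-\theta N'(V-W)}.$$

At least $s-b$ support scenarios lie outside $I_\sigma$. Each of them is omitted by a fraction $N'/(N-b)\ge\kappa$ of the sets $T\supseteq I_\sigma$. The mean of $s_T$ over these sets is thus at least $\kappa s-b$. Since $\theta\ge1$, Jensen's inequality shows that the mean of $\Psi_T$ over them is at least $\theta^{-b}e^{\kappa Y}$.

Averaging over all $T$ of size $\ell$ and taking expectations gives $\mathbb E[\mathbb 1_{\rm acc}e^{\kappa Y}]\le\theta^b\Gamma_\ell\,e\sqrt{\bar k}$. By (11),

$$\mathbb E[\mathbb 1_{\rm acc}Y]\le\kappa^{-1}\ln\big(1+\theta^b\Gamma_\ell\,e\sqrt{\bar k}\big).\tag{13}$$

*Step 3: conclusion.* Fix $\alpha\in(0,1/2)$ and take $\ell=\lceil\alpha N\rceil$. Below, $o(1)$ refers to $\bar k,q\to\infty$ with $m$ and $\alpha$ fixed. It is uniform in $N\ge\bar k$, in $H$, in $\eta$ and in the problem.

For large $N$ we have $2b\le\ell<N$ and $\binom Nb/\binom\ell b\le(2/\alpha)^b$. Therefore $\ln\Gamma_\ell=(1+o(1))L$ and $\kappa=1-\alpha+o(1)$.

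Suppose first that $\bar k\le L^2$. Then $\ln\bar k=o(L)$ and $b\ln\theta=o(L)$, so (13) gives

$$\mathbb E[\mathbb 1_{\rm acc}Y]-L\le\Big(\frac\alpha{1-\alpha}+o(1)\Big)L.$$

Substitute this and (12) into (10), use $L\le\bar k(\theta-1)$, and let $\eta\to0$. The result is

$$P_{\bar k}(x)\le\frac{1+o(1)}{1-\alpha}\cdot\frac{\bar k}N\big(1-q^{-r/\bar k}\big).\tag{14}$$

Suppose instead that $\bar k>L^2$. Then $\bar k(1-e^{-L/\bar k})=(1+o(1))L$, while (7) gives $P_{\bar k}(x)\le\ln\Gamma_\ell/(\kappa N)$. So (14) holds in this case too. Since $\alpha$ is arbitrary, the upper bound in Theorem 1 follows. ■

## References

[1] G. Calafiore and M. C. Campi, "Uncertain convex programs: randomized solutions and confidence levels," *Mathematical Programming*, vol. 102, no. 1, pp. 25–46, 2005.

[2] M. C. Campi and S. Garatti, "Wait-and-judge scenario optimization," *Mathematical Programming*, vol. 167, no. 1, pp. 155–189, 2018.

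[3] S. Garatti and M. C. Campi, "Risk and complexity in scenario optimization," *Mathematical Programming*, vol. 191, pp. 243–279, 2022.

[4] G. Schildbach, L. Fagiano, C. Frei, and M. Morari, "The scenario approach for stochastic model predictive control with bounds on closed-loop constraint violations," *Automatica*, vol. 50, no. 12, pp. 3009–3018, 2014; arXiv:1307.5640.

[5] S. Garatti, A. Carè, and M. C. Campi, "Average number of mistakes in sequential risk-averse scenario decision-making," in *Proc. 63rd IEEE Conference on Decision and Control*, Milan, Italy, 2024.

[6] G. C. Calafiore, "Foundations and limits of risk guarantees for scenario decisions," arXiv:2612.34351, 2026.

[7] G. Schildbach, L. Fagiano, and M. Morari, "Randomized solutions to convex programs with multiple chance constraints," *SIAM Journal on Optimization*, vol. 23, no. 4, pp. 2479–2501, 2013; arXiv:1205.2190.

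[8] X. Zhang, S. Grammatico, G. Schildbach, P. Goulart, and J. Lygeros, "On the sample size of random convex programs with structured dependence on the uncertainty," *Automatica*, vol. 60, pp. 182–188, 2015.

[9] G. Pantazis, F. Fele, and K. Margellos, "On the probabilistic feasibility of solutions in multi-agent optimization problems under uncertainty," *European Journal of Control*, vol. 63, pp. 186–195, 2022.

[10] A. J. Gallo, M. Zoggia, A. Falsone, M. Prandini, and S. Garatti, "Robustness certificates in data-driven non-convex optimization with additively-uncertain constraints," arXiv:2602.21090, 2026.

[11] T. Alamo, R. Tempo, and E. F. Camacho, "Randomized strategies for probabilistic solutions of uncertain feasibility and optimization problems," *IEEE Transactions on Automatic Control*, vol. 54, no. 11, pp. 2545–2559, 2009.

[12] S. Hanneke, "Refined error bounds for several learning algorithms," *Journal of Machine Learning Research*, vol. 17, no. 135, pp. 1–55, 2016.

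[13] K. L. Clarkson and P. W. Shor, "Applications of random sampling in computational geometry, II," *Discrete & Computational Geometry*, vol. 4, pp. 387–421, 1989.

[14] J. Matoušek, *Lectures on Discrete Geometry*. Springer, 2002.

[15] P. McMullen, "The maximum numbers of faces of a convex polytope," *Mathematika*, vol. 17, pp. 179–184, 1970.

[16] A. Lapidoth, A. Malär, and L. Wang, "Covering point patterns," *IEEE Transactions on Information Theory*, vol. 61, no. 9, pp. 4521–4533, 2015.

[17] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards*, vol. 49, no. 4, pp. 263–265, 1952.
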